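# Exact Identification of Deep Quadratic and Polynomial Neural Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that deep quadratic and polynomial neural networks can be identified exactly from their values at chosen inputs. The running time is polynomial in the size and the degree of the network, with an exponent that does not depend on the depth. Networks of logarithmic depth are therefore identified in polynomial time. The main result concerns fully connected single-output networks with rational weight matrices of full row rank and unknown activation polynomials of degree $k$. For $k\ge5$ every such network is recovered, together with its widths. For $k=2,3,4$ recovery holds under explicit inequalities that almost all weights satisfy. Two further results allow each layer to be an arbitrary quadratic map, with any number of neurons. They cover single-output networks whose dimensions decrease geometrically, and quadratic dynamical systems observed only at the final time.

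## I. Introduction

In 1994 Fefferman [1] proved that a generic deep sigmoidal network is determined by its input-output map. Much less is known about finding the weights efficiently. A quadratic neural network (QNN) with one hidden layer can be trained to global optimality by semidefinite programming [2]. Rodrigues and Givigi [3] used this fact for system identification and control, and named the restriction to one hidden layer as the price of the guarantee. With $L$ hidden layers and activations of degree $k$, a network with $n$ inputs computes a polynomial of degree $D=k^L$. Fitting its coefficients is still a convex problem [4], but it has $\binom{n+D}{D}$ unknowns and does not return the layers. At depth $\log_2n$ this number is exponential in $n$.

The geometry of deep polynomial networks was studied in [5], and generic finite identifiability was proved in [6], without a recovery algorithm. Reference [7] recovers products of the weights of smooth networks from Hessians and completes the identification heuristically. Efficient reconstruction algorithms exist for sums of powers of linear forms [8], sums of powers of low-degree polynomials [9], and random formulas [10]. In these models nonlinear intermediate values are not shared across many layers. The decomposition algorithms of [11] work with the full list of coefficients.

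The closest result is due to Tang, Chen, Ding and Fang [12]. They approximate the weights of a deep polynomial network from $n^{L^2+O(L)}$ exact queries in real arithmetic. They require the activation $t^k$ with even $k\ge4$, no biases, nonnegative weights above the first layer, and conditioning and spectral gap assumptions. Quadratic activations are excluded.

The main result of this paper, Theorem 2, identifies rational networks exactly in time polynomial in $n$, $D$ and the length of the coefficients. It includes quadratic activations, biases, weights of both signs, and unknown activations that differ between neurons. To the best of our knowledge it is the first polynomial-time identification algorithm for fully connected polynomial networks whose depth grows with their size. As in [12], the algorithm removes one layer at a time and exploits the symmetries of the activation. For $k\ge3$ it locates these symmetries with the Hessian determinant, an idea due to Kayal [8] for one layer. That determinant does not reveal quadratic neurons, and a different polynomial is constructed for them.

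Section II describes the computational model. Section III treats fully connected networks. Section IV treats arbitrary quadratic layers and dynamical systems. Examples and conclusions follow in Sections V and VI.

## II. Networks as Black Boxes

All networks have rational coefficients, $n$ inputs, degree at most $D=k^L$, and a description of at most $B$ bits. An algorithm knows $n,k,L,B$ and may request the exact output at any rational input. The word *polynomial*, applied to a running time, a degree or a bit length, means at most $(nDB\log(4/\delta))^C$. Here $C$ is an absolute constant and $\delta$ is the allowed failure probability. Some dependence on $D$ is unavoidable in this model, since a single output can have more than $D$ bits.

A *random point* has independent uniform integer coordinates of sufficiently large polynomial length. By the Schwartz–Zippel lemma [13], a nonzero polynomial of polynomial degree is very unlikely to vanish there. Each algorithm relies on polynomially many such events, so all of them occur with probability at least $1-\delta$. The proofs assume that they do.

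A polynomial is *accessible* if it has polynomial degree, its coefficients have polynomial length over a common denominator, and it can be evaluated in polynomial time. A homogeneous polynomial is called a *form*. The first lemma collects standard tools.

**Lemma 1.** *Let $p$ be accessible.*

1. *The homogeneous parts and partial derivatives of $p$ are accessible. So is the determinant of a matrix of polynomial size with accessible entries.*
2. *The span of the vectors $\nabla p(x)$ can be computed in polynomial time.*
3. *If $p$ is a nonzero form, one can compute in polynomial time a list that contains every rational linear factor of $p$, up to scale.*
4. *[14] If $p\ne0$, its irreducible factors over $\mathbb Q$ are accessible.*

*Proof.* Part 1 follows by interpolation along lines and Gaussian elimination. For part 2, each gradient at a new random point enlarges the span until it is complete.

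For part 3, write $p=(w^Tx)^\nu q$ with $q$ not divisible by $w^Tx$. For random $a,b$, the line $a+tb$ meets the hyperplane $w^Tx=0$ at a point $x_0$ with $q(x_0)\ne0$. This gives a rational root of $p(a+tb)$ of multiplicity $\nu$, and
$$\nabla(\partial_b^{\nu-1}p)(x_0)=\nu!\,(w^Tb)^{\nu-1}q(x_0)\,w .$$
Find all rational roots and their multiplicities [15], and compute the left side for each by interpolation. $\square$

These operations will be nested only a bounded number of times. The next lemma removes known layers. Each evaluation goes directly to the original network, so the cost does not compound with the depth.

**Lemma 2.** *Let $f=g\circ\Phi$, where $f,g,\Phi$ have degree at most $D$ and $f$ is accessible. Suppose that $\Phi$ is a known network of polynomial length whose Jacobian has full row rank somewhere. Then $g$ can be evaluated at any rational point in polynomial time, using $D^2+1$ evaluations of $f$.*

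*Proof.* At a random $x_0$ the Jacobian of $\Phi$ has a rational right inverse $K$. Put $z_0=\Phi(x_0)$ and write
$$\Phi(x_0+K\eta)=z_0+\eta+\Psi(\eta),$$
where $\Psi$ has only terms of degree at least two. To evaluate $g(z_0+v)$, solve $\eta=tv-\Psi(\eta)$ for a power series with $\eta(0)=0$, one coefficient at a time. Let $\gamma(t)$ be $x_0+K\eta(t)$ truncated at degree $D$. Then
$$f(\gamma(t))\equiv g(z_0+tv)\pmod{t^{D+1}} .$$
The left side has degree at most $D^2$ and can be interpolated. The right side has degree at most $D$, so it is determined, and we set $t=1$.

It remains to bound the coefficients of $\eta$. If $q$ is a common denominator of $v$ and $\Psi$, the equation shows that $\eta(q^2t)/q$ has integer coefficients. Let $M\ge1$ bound $\|v\|_\infty$ and the sum of the absolute values of the coefficients of $\Psi$. For complex $|t|\le1/(4DM^2)$, the map $\eta\mapsto tv-\Psi(\eta)$ is a contraction of the polydisc of radius $1/(2DM)$. By Cauchy's estimate the $i$-th coefficient is at most $(4DM^2)^i$. All lengths are therefore polynomial. $\square$

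## III. Fully Connected Networks

### A. Model and Assumptions

Let $n_0=n$ and $n_{L+1}=1$. The network is
$$z_0=x,\qquad h_l=W_lz_{l-1},\qquad z_{l,j}=\sigma_{l,j}(h_{l,j}),\qquad f(x)=W_{L+1}z_L+c,\tag{1}$$
for $l=1,\ldots,L$, with $W_l\in\mathbb Q^{n_l\times n_{l-1}}$. Each $\sigma_{l,j}$ is an unknown rational polynomial of degree $k\ge2$, which includes the bias of its neuron. It is taken to be monic, because its leading coefficient can be moved into the next layer.

**Assumption 1:** The matrices $W_1,\ldots,W_{L+1}$ have full row rank, and $W_2,\ldots,W_{L+1}$ have no zero column.

The widths are thus non-increasing and may all be equal. The second condition only removes unused neurons.

The network is in *normal form* if $\sigma_{l,j}(0)=0$ and the first nonzero entry of each row of $W_1,\ldots,W_L$ is $1$. For any ordering of the neurons this is achieved by the changes of variables
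$$h_{l,i}\mapsto\lambda_{l,i}\big(h_{l,i}-h_{l,i}|_{x=0}\big),\qquad z_{l,i}\mapsto\lambda_{l,i}^k\big(z_{l,i}-z_{l,i}|_{x=0}\big).$$
Here $\lambda_{0,j}=1$ and $\lambda_{l,i}=\lambda_{l-1,j}^k/(W_l)_{ij}$, where $j$ is the first nonzero position in row $i$. Each $\lambda_{l,i}$ has length $O(DB)$, so the normal form has polynomial length.

Let $f_l$ be the output as a function of $z_{l-1}$, so that $f_1=f$. Define
$$G_L(z)=W_{L+1}z,\qquad F_l(h)=G_l(h_1^k,\ldots,h_{n_l}^k),\qquad G_{l-1}(z)=F_l(W_lz).\tag{2}$$
Then $G_{l-1}$ is the homogeneous part of $f_l$ of degree $k^{L-l+1}$. When a layer is fixed we write $m=n_l$, $F=F_l$, $g=G_l$ and $E=k^{L-l}$. Subscripts on $g$ denote partial derivatives, and $e_i$ is the $i$-th unit vector.

The next assumption is used only for $k\le4$.

**Assumption 2:** For every $l<L$ there are five distinct indices $i$ such that, at $z=e_i$, all of $g_1,\ldots,g_m$ are nonzero and, if $k=2$, the numbers
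$$\omega_j=\frac{2g_{jj}}{g_j^2}+\sum_{s=1}^m\frac{g_{sj}}{g_sg_j},\qquad j=1,\ldots,m,\tag{3}$$
are pairwise distinct.

### B. Mirrors

**Lemma 3.** *Suppose that every variable occurs in a polynomial $p$, and that no monomial contains a variable to the first power. Then $\det\nabla^2p\not\equiv0$. Under Assumption 1, every variable occurs in $G_l$ and $\det\nabla^2F_l\not\equiv0$ for $1\le l\le L$.*

*Proof.* For a set $I$ of variables, let $p_I$ be $p$ with the other variables set to zero. Suppose that $p_I$ has nonzero Hessian determinant in the variables $I$. This is true for $I=\emptyset$. We show that $I$ can be enlarged unless it contains all the variables.

Choose $J$ minimal under inclusion among the nonempty sets $\operatorname{supp}(\alpha)\setminus I$, where $\alpha$ ranges over the exponents of $p$. Then
$$p_{I\cup J}=p_I+\sum_\beta c_\beta(h_I)h_J^\beta,$$
where $c_\beta\not\equiv0$ and all entries of each $\beta$ are at least two. Choose positive integers $\nu_j$ such that a single $\beta$ minimizes $\nu^T\beta$. Set $h_j=\epsilon^{\nu_j}$ for $j\in J$, and multiply row and column $j$ of the Hessian by $\epsilon^{\nu_j-\nu^T\beta/2}$. As $\epsilon\to0$ the result tends to the block diagonal matrix with blocks
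$$\nabla^2p_I\qquad\text{and}\qquad c_\beta(h_I)\big(\beta\beta^T-\operatorname{diag}\beta\big).$$
The determinant of $\beta\beta^T-\operatorname{diag}\beta$ is $\pm(1-\sum_j\beta_j)\prod_j\beta_j\ne0$. Hence $I$ can be replaced by $I\cup J$.

The second statement follows by downward induction. Every variable occurs in $G_L$. If every variable occurs in $G_l$, the first statement applies to $F_l$, so $\partial_vF_l\not\equiv0$ for all $v\ne0$. For $l\ge2$ the matrix $W_l$ is onto and has no zero column. Therefore $\partial_jG_{l-1}=(\partial_{W_le_j}F_l)\circ W_l\not\equiv0$. $\square$

A complex hyperplane $w^Th=0$ is a *mirror* of a form $F$ if there is a vector $u$, called its *root*, such that $w^Tu=1$ and $F(y+tu)$ is a polynomial in $t^k$ for every $y$ in the hyperplane. Equivalently, $F$ is invariant under the reflection
$$r=I+(\zeta-1)uw^T,\qquad\zeta=e^{2\pi\sqrt{-1}/k}.$$
By (2), each neuron of layer $l$ gives a mirror $h_j=0$ of $F_l$. We show that mirrors can be tested, that they can be located, and that $F_l$ has no other rational mirror.

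**Lemma 4.** *Let $F$ be an accessible form with $\det\nabla^2F\not\equiv0$. The root of a mirror is determined by $w$, and it is rational if $w$ is. There is a polynomial-time test that rejects every rational hyperplane that is not a mirror, and accepts every rational mirror for which $w$ and $u$ have polynomial length.*

*Proof.* Let $u$ be a root and write $F(y+tu)=\sum_st^{ks}A_s(y)$ for $w^Ty=0$. Define
$$U_s=u+\{v:\ w^Tv=0,\ \partial_vA_0=\cdots=\partial_vA_{s-1}=0\}.$$
Thus $U_0=\{u':w^Tu'=1\}$. The last of these spaces is $\{u\}$, because $\partial_vF\equiv0$ forces $v=0$.

For $u'=u+v\in U_s$, the coefficient of $t^{ks+1}$ in
$$F(y+tu')=\sum_jt^{kj}A_j(y+tv)$$
is $\partial_vA_s(y)$, which is affine in $u'$. The space $U_{s+1}$ consists of the $u'\in U_s$ for which this coefficient vanishes for all $y$. This description uses only $F$ and $w$, which proves uniqueness and rationality.

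The test computes $U_0,U_1,\ldots$ in reduced echelon form. It evaluates the coefficient at an affine basis of $U_s$ and at $m+1$ random points $y$ of the hyperplane, where $m$ is the number of variables. For a mirror as in the statement, all these spaces have polynomial length by Cramer's rule. The test rejects if it exceeds the resulting time bound or does not end with a single vector $u$. Otherwise it checks at a new random $y$ that $F(y+tu)$ is a polynomial in $t^k$. $\square$

Let $H=\nabla^2F$ and $R=\det H$. Define the form
$$\Delta=\begin{cases}R,&k\ge3,\\[2pt] \det\big[h,\ Qh,\ \ldots,\ Q^{m-1}h\big],\quad Q=\operatorname{adj}(H)\,\nabla^2R,&k=2.\end{cases}\tag{4}$$
It is accessible whenever $F$ is. If $F(h)$ is replaced by $F(Ah)$ with $A$ invertible, then $\Delta(h)$ is replaced by a nonzero multiple of $\Delta(Ah)$.

For $F=F_l$, with $z_j=h_j^k$, the chain rule gives
$$H=k(k-1)\operatorname{diag}(h_j^{k-2}g_j)+k^2\operatorname{diag}(h_j^{k-1})\,\nabla^2g\,\operatorname{diag}(h_j^{k-1}).\tag{5}$$
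Consequently
$$R=k^m\rho(z)\prod_jh_j^{k-2},\qquad \rho=\det C,\qquad C=(k-1)\operatorname{diag}(g_j)+k\operatorname{diag}(z_j)\nabla^2g .\tag{6}$$
At $z=e_i$, Euler's identity gives $g_{ij}=(E-1)g_j$, and hence
$$\rho(e_i)=(k-1)^{m-1}(kE-1)\prod_jg_j(e_i).\tag{7}$$

**Lemma 5.** *The form $\Delta$ vanishes on every mirror of $F$. Under Assumption 1, it is not identically zero for $F=F_l$ if $k\ge3$, or if $k=2$, $l<L$ and Assumption 2 holds.*

*Proof.* For $k\ge3$, the derivative $\partial_uF$ is divisible by $(w^Th)^2$, so $Hu=0$ on the mirror. Lemma 3 gives $\Delta\not\equiv0$.

Let $k=2$ and let $r$ be a reflection preserving $F$. Since $\det r=-1$, it also preserves $R$. Hence $Q(rh)=rQ(h)r^{-1}$ and $\Delta(rh)=-\Delta(h)$, so $\Delta$ vanishes on the mirror.

To prove that $\Delta\not\equiv0$, fix an index $i$ from Assumption 2. By (7), the matrix $M=Q/R^2=H^{-1}\nabla^2R/R$ is defined near $e_i$. Both $F$ and $R$ are even in each variable, so $M(e_i)$ is diagonal. With $d=\deg R=2m(E-1)$, its entries are
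$$\mu_j=\frac{\partial_j\rho}{\rho\,g_j}\quad(j\ne i),\qquad \mu_i=\frac{d(d-1)}{2(2E-1)g_i}.$$
Fix $j\ne i$, put $v=(g_{sj})_s$, and let $\mathbf 1$ be the vector of ones. At $e_i$, Euler's identity gives
$$C^{-1}=\operatorname{diag}(g_s)^{-1}\Big(I-\frac{2E-2}{2E-1}e_i\mathbf 1^T\Big),\qquad \partial_jC=\operatorname{diag}(v)+\big(2e_j+2(E-2)e_i\big)v^T .$$
It follows that
$$\frac{\partial_j\rho}{\rho}=\operatorname{Trace}(C^{-1}\partial_jC)=\sum_s\frac{g_{sj}}{g_s}+\frac{2g_{jj}}{g_j}-\frac{2g_{ij}}{g_i}.$$
Comparing with (3),
$$\mu_j=\omega_j-\frac{2(E-1)}{g_i}\quad(j\ne i),\qquad \omega_i=\frac{(m+2)(E-1)}{g_i}.\tag{8}$$
In particular the $\mu_j$ with $j\ne i$ are distinct.

Now take $h=e_i+\epsilon\sum_{j\ne i}e_j$. By Euler's identity,
$$H(Mh-\mu_ih)=(d-1)\nabla R/R-(2E-1)\mu_i\nabla F .$$
Expanding in $\epsilon$ and using (8) gives
$$Mh=\mu_ih+\sum_{j\ne i}\tau_j\,\epsilon e_j+O(\epsilon^2),\qquad \tau_j=(d-1)\mu_j-(2E-1)\mu_i=(d-1)(\omega_j-\omega_i).$$
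Also $M(\epsilon e_j)=\mu_j\,\epsilon e_j+O(\epsilon^2)$. In the basis formed by $h$ and the vectors $\epsilon e_j$, $j\ne i$, the matrix of $M$ therefore tends to
$$\begin{bmatrix}\mu_i&0\\ \tau&\operatorname{diag}(\mu_j)_{j\ne i}\end{bmatrix}.$$
The $\tau_j$ are nonzero and the $\mu_j$ with $j\neq i$ are distinct. By the Vandermonde determinant, the first basis vector is cyclic for this limit. Thus $h$ is cyclic for $M(h)$ when $\epsilon\ne0$ is small, and $\Delta(h)\ne0$. $\square$

**Theorem 1.** *Let Assumption 1 hold, and let Assumption 2 hold if $k\le4$. Let $1\le l\le L$, with $l<L$ if $k=2$. Then the rational mirrors of $F_l$ are exactly the hyperplanes $h_j=0$.*

*Proof.* The argument is a version of the crystallographic restriction. Let $X$ be the set of reflections associated with all complex mirrors of $F$. It is finite by Lemmas 4 and 5, and it is closed under conjugation by its own elements.

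The group $\Gamma$ generated by $X$ is finite (Dicman's lemma). Indeed, if a letter occurs $k$ times in a word, its occurrences can be moved together by conjugating the letters between them, and then cancelled. Every element therefore has a word of length at most $(k-1)|X|$.

Choose a $\Gamma$-invariant positive definite Hermitian form. It is diagonal, with entries $d_j>0$, because $\Gamma$ contains the coordinate reflections $r_j$. Let $r=I+(\zeta-1)uw^T$ belong to a rational mirror. Its root is orthogonal to its mirror, so
$$w_j=\frac{d_j\bar u_j}{\sum_sd_s|u_s|^2}.$$
Thus $u$ and $w$ have the same support. The numbers $c_j=w_ju_j$ are rational, are positive on this support, and have sum one.

The element $rr_j$ has finite order, so
$$\operatorname{Trace}(rr_j)=m+2(\zeta-1)+(\zeta-1)^2c_j$$
is an algebraic integer. If $q$ is the denominator of $c_j$, then $(\zeta-1)^2/q$ is an algebraic integer as well. The norm of $1-\zeta$ is $p$ when $k$ is a power of a prime $p$, and is $1$ otherwise. Hence $q^{\varphi(k)}$ divides $p^2$ in the first case, where $\varphi$ is Euler's function, and $q=1$ in the second. This gives $q\le4$ for all $k$, and $q=1$ for $k\ge5$.

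For $k\ge5$ the support is therefore a single index, as required. For $k\le4$ it has at most four indices, and there are three cases.

- If $l=L$, then $k\ge3$ and $\rho$ is a nonzero constant. By (6) and Lemma 5, the mirror is a coordinate hyperplane.
- If $l<L$ and $k=3,4$, one of the five indices $i$ of Assumption 2 has $w_i=0$. If the mirror were not a coordinate hyperplane, $w^Th$ would divide $\rho(h_1^k,\ldots,h_m^k)$. This would give $\rho(e_i)=0$, contrary to (7).
- If $l<L$ and $k=2$, choose $i$ in the same way. Then $r$ fixes $e_i$ and so commutes with $M(e_i)$. Its root $u$ is an eigenvector of $M(e_i)$ with $u_i=0$. By (8) it is a multiple of some $e_j$. $\square$

### C. Identification

**Algorithm 1.** For $l=1,\ldots,L$, omitting $l=L$ when $k=2$, perform steps 1 to 4.

1. Obtain access to $f_l$ from Lemma 2 and the layers already found. Extract its leading form.
2. Compute the reduced echelon basis $V$, written in rows, of the span of the gradients of this form. Write the form as $F^\circ(Vz)$.
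3. List candidate linear factors of the form (4) built from $F^\circ$, and keep those that pass the test of Lemma 4. Multiply them by $V$ and normalize them to obtain the rows of $W_l$.
4. Compute each $\sigma_{l,j}$ from the restriction of $f_l$ to a line on which only $h_{l,j}$ varies.

Finally, interpolate the remaining function, which is affine for $k\ge3$ and quadratic for $k=2$.

**Theorem 2.** *Let the network (1) satisfy Assumption 1, and also Assumption 2 if $k\le4$. Algorithm 1 uses $(nDB\log(4/\delta))^{O(1)}$ evaluations and bit operations, with an absolute exponent. With probability at least $1-\delta$ it returns a network with the same widths that computes $f$ exactly. This network is the normal form of (1) for some ordering of the neurons, except that for $k=2$ the last hidden layer and the output are determined only through the quadratic polynomial $f_L$.*

*Proof.* Assume that the first $l-1$ layers of a normal form are known. Their Jacobian has full row rank at a generic point, because the weight matrices are onto and the activations are nonconstant. Lemma 2 and the length bound for the normal form show that $f_l$ is accessible. The normalization changes $F_l$ only by a rational scaling of its variables.

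The leading form of $f_l$ is $F_l(W_lz)$. By Lemma 3, its gradients span the row space of $W_l$. Step 2 therefore finds $n_l$, and $W_l=AV$ for an invertible rational matrix $A$. The form $F^\circ(y)=F_l(Ay)$ is evaluated by setting the non-pivot variables to zero.

By Theorem 1, the rational mirrors of $F^\circ$ are given by the rows of $A$. Their roots are the columns of $A^{-1}$, which have polynomial length. Lemmas 1 and 5 place these mirrors in the candidate list, and Lemma 4 removes all other candidates. Step 3 thus returns the rows of $W_l$ in some order.

For step 4, choose vectors $u_s$ with $W_lu_s=e_s$ and random numbers $y_s$. Then
$$p(t)=f_l\Big(tu_j+\sum_{s\ne j}y_su_s\Big)=q(\sigma_{l,j}(t))$$
for a univariate polynomial $q$. It is nonconstant, because $f_{l+1}$ depends on its $j$-th variable by Lemma 3. Scale $p$ to be monic and put $\nu=(\deg p)/k$. The expansion at infinity satisfies
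$$p(t)^{1/\nu}=\sigma_{l,j}(t)+\text{constant}+O(1/t).$$
Since $\sigma_{l,j}(0)=0$, this determines $\sigma_{l,j}$, as in univariate polynomial decomposition [16]. The induction is complete.

When $k=2$, the quadratic part of $f_L$ has rank $n_L$, and its linear part lies in the same row space. Diagonalization by rational congruence writes $f_L$ with $n_L$ quadratic neurons.

Each stage nests a bounded number of the operations of Lemmas 1, 2 and 4. The known layers always belong to a normal form, so their lengths obey a single polynomial bound. There are at most $\log_2D$ stages, which gives the running time. $\square$

The assumptions hold for almost all weights, whatever the activations and biases are.

**Theorem 3.** *Fix any monic activations of degree $k$ and any non-increasing widths with $n_l\ge5$ for $1\le l<L$ and $n_L\ge2$. Draw each weight independently and uniformly from its own set of $N$ rational numbers. Then Assumptions 1 and 2 hold with probability at least $1-7n^3LD/N$.*

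*Proof.* Fix $l<L$ and $i\le5$. We first give weights for which the inequalities of Assumption 2 hold at $e_i$. Choose $s_i=0$ and distinct positive numbers $s_j$ for $j\ne i$. Using two neurons in each later layer, and setting the other weights to zero, one obtains
$$g(z)=\Big(\sum_j(1+s_j)z_j\Big)^E+\Big(\sum_j(1-s_j)z_j\Big)^E .$$
At $e_i$ this gives $g_j=2E$ and
$$\omega_j=\frac{E-1}{2E}\Big(m+2+2s_j^2+s_j\sum_as_a\Big),$$
which is strictly increasing in $s_j\ge0$.

Hence each $g_j$, and each $(\omega_j-\omega_{j'})\prod_sg_s^2$ with $j\ne j'$, is a nonzero polynomial in the weights. The coefficients of $g$ have degree at most $1+k+\cdots+E\le D$ in the weights. The product of these polynomials over the five values of $i$ has degree at most $5mD+5m^3D\le6n^3D$ for each layer.

Assumption 1 holds if one maximal minor and all entries of the first row of each weight matrix are nonzero. This adds at most $2n(L+1)$ to the degree. The Schwartz–Zippel lemma gives the result. $\square$

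*Remark 1.* The sets in Theorem 3 may be fine grids around arbitrary given weights. Every network with these widths therefore becomes identifiable by Algorithm 1, with high probability, after an exponentially small random perturbation.

*Remark 2.* Every rational network of the type studied in [12] is covered, with no spectral gap assumption. Only $k=4$ needs an argument. If the weights above the first layer are nonnegative, then $g$ is convex and has positive partial derivatives on the open positive orthant. By (5), $H$ is positive definite at real points off the coordinate hyperplanes. Lemma 5 then gives the conclusion of Theorem 1 without Assumption 2.

## IV. Networks with Arbitrary Quadratic Layers

In [3] a layer is described by one quadratic form for each output, and it may contain far more neurons than inputs. Stacking such layers gives
$$f=P_L\circ\cdots\circ P_1,\tag{9}$$
where $P_l:\mathbb R^{n_{l-1}}\to\mathbb R^{n_l}$ is a quadratic map with rational coefficients. We write $f_l=P_L\circ\cdots\circ P_l$. To *identify* (9) means to find the maps $P_l$ up to invertible affine changes of the intermediate coordinates, which do not affect $f$.

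Suppose that the Jacobian of each $P_l$ with $l<L$ has full row rank somewhere. It is then enough to compute, from access to $f_l$, the span $\mathcal P_l$ of $1$ and the components of $P_l$. We take the reduced echelon basis of this span modulo constants as the new layer and apply Lemma 2. The last layer is interpolated.

Lengths remain polynomial in this process. The old and new coordinates are related by $z_l=z_l|_{x=0}+K_l\tilde z_l$, where $K_l$ is a submatrix of the coefficient matrix of $P_l(z_{l-1}|_{x=0}+K_{l-1}\tilde z_{l-1})$. Over a common denominator, the length of these data at most doubles at each layer, up to a polynomial additive term.

### A. Single Output

Let $n_L=1$. For $c\in\mathbb R^{n_l}$, let $Z_l(c)$ be the constant Hessian of $c^TP_l$.

**Assumption 3:** For every $l<L$, one has $\det\nabla^2f_{l+1}\not\equiv0$, and for every unit vector $c$ the matrix $Z_l(c)$ has more than $10n_l$ singular values that are at least $2^{-B}$.

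The third derivative of $f_l$ vanishes on the kernel of the Jacobian of $P_l$. The next lemma is used to find this kernel. Its iteration is a variant of tensor scaling, which was related to vanishing subspaces of tensors in [17].

**Lemma 6.** *Let $T$ be a rational symmetric trilinear form on $\mathbb R^p$ that vanishes on an unknown subspace of codimension $m<p/4$. Let $0<\tau<1$. In time polynomial in the length of $T$ and in $\log(1/\tau)$, one can find a rational subspace $\mathcal N'$ of codimension $4m$ such that $|T|\le\tau$ on triples of unit vectors in $\mathcal N'$.*

*Proof.* Assume $T\ne0$ and let $\|\cdot\|$ be the Frobenius norm. Start with $A=I$. At each step put $T'=T(A\cdot,A\cdot,A\cdot)$ and $Y_{ij}=\sum_{a,b}T'_{iab}T'_{jab}$.

The form $T'$ vanishes on a subspace of codimension $m$. In an orthonormal basis adapted to that subspace, every nonzero entry of $T'$ has an index among $m$ fixed ones. The $m$ largest eigenvalues of $Y$ therefore carry at least one third of its trace. By rounding approximate eigenvectors, compute a rational orthogonal projector $\Pi$ of rank $m$ and length $p^{O(1)}$ with
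$$\operatorname{Trace}(\Pi Y)\ge0.33\operatorname{Trace}Y .$$
Replace $A$ by $A(I-\epsilon\Pi)$, where $\epsilon=0.01$.

In an orthonormal basis adapted to $\Pi$, draw an index triple with probability proportional to the squared entry of $T'$. Let $X\le3$ count its indices in the range of $\Pi$, so that $\mathbb EX\ge0.99$. The step multiplies $\|T'\|^2$ by
$$\mathbb E(1-\epsilon)^{2X}\le1-1.98\epsilon+15\epsilon^2\le(1-\epsilon)^{1.8}.$$
After $S$ steps, with $\theta=(1-\epsilon)^S$, we have $\|T'\|\le\theta^{0.9}\|T\|$. The singular values of $A$ are at most one and their product is $\theta^m$. At least $p-4m$ of them are therefore at least $\theta^{1/4}$.

An approximate singular value decomposition gives a rational subspace $\mathcal N'$ of codimension $4m$ on which $\|A^{-1}v\|\le2\theta^{-1/4}\|v\|$. On unit vectors of this subspace, $|T|\le8\theta^{0.15}\|T\|$. It suffices to take $S=O(\log(2+\|T\|/\tau))$. $\square$

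**Theorem 4.** *Under Assumption 3, and given its widths, the single-output network (9) can be identified in time $(nB\log(4/\delta))^{O(1)}$ with probability at least $1-\delta$.*

*Proof.* The assumption forces $n_{l-1}>10n_l$ for $l<L$, so $D\le2n$. Fix $l<L$ and write $m=n_l$, $P=P_l$ and $Z=Z_l$. The changes of coordinates above preserve Assumption 3, with $B$ replaced by a polynomial bound.

Let $J(x)$ be the Jacobian of $P$. For each real $c\ne0$, the equation $c^TJ(x)=0$ defines an affine space that is empty or has codimension greater than $10m$. The directions $c$ form a family of dimension $m-1$, so $J$ has full row rank at a generic point.

Choose a random $x$ and put
$$\mathcal N=\ker J(x),\qquad G=\nabla^2f_{l+1}(P(x)),\qquad T=\nabla^3f_l(x).$$
The matrix $G$ is invertible, and $T$ can be computed by Lemma 1. For $v,v'\in\mathcal N$ and any $y$, the chain rule gives
$$T(y,v,v')=v^TZ(GJy)\,v'.\tag{10}$$
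In particular $T$ vanishes on $\mathcal N$. Apply Lemma 6, and let $\Lambda y$ be the restriction of $T(y,\cdot,\cdot)$ to $\mathcal N'$.

The space $\mathcal N\cap\mathcal N'$ has codimension at most $5m$. Compressing a matrix to this space changes it by a matrix of rank at most $10m$. By (10) and Assumption 3,
$$\|\Lambda y\|\ge\kappa^{-1}\operatorname{dist}(y,\mathcal N)\quad\text{for all }y.\tag{11}$$
Here $\log\kappa$ has a known polynomial bound, because $GJ$ is a rational matrix of polynomial length with kernel $\mathcal N$.

Unit vectors in $\mathcal N'$ satisfy $\|\Lambda y\|\le n\tau$, so they lie within $n\kappa\tau$ of $\mathcal N$. Since $T$ vanishes on $\mathcal N$, unit vectors $y\in\mathcal N$ then satisfy
$$\|\Lambda y\|\le\tau':=2n^2\kappa\tau\|T\| .$$
Compute a subspace of codimension $m$ on which $\Lambda$ has operator norm at most $2\tau'$. By (11), its orthogonal projector is within $2\kappa\tau'$ of the projector onto $\mathcal N$. The entries of the latter are rationals of polynomial length. For a polynomial value of $\log(1/\tau)$, continued fractions recover them exactly.

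We can thus compute $\mathcal N$ at random points. At each of $(n+1)^2$ such points, impose on an unknown quadratic polynomial $p$ the linear condition $\nabla p(x)\perp\mathcal N$. Each new point reduces the dimension of the solution space, unless every remaining solution satisfies the condition wherever $J$ has full rank.

Such a solution is locally $\phi\circ P$ for a smooth function $\phi$. Its third derivative is zero. Equation (10), applied to $\phi$, shows that $Z(\nabla^2\phi\,Jy)$ vanishes on $\mathcal N$ and so has rank at most $2m$. Assumption 3 forces $\nabla^2\phi\,Jy=0$ for all $y$. Hence $\phi$ is affine, and the solution space is exactly $\mathcal P_l$. $\square$

*Remark 3.* Assumption 3 holds for generic layers, with some finite $B$, whenever $n_{l-1}\ge11n_l$ for $l<L$. The symmetric matrices of rank at most $10n_l$ then form a cone of codimension at least $n_l$, which a generic space of dimension $n_l$ meets only at zero. For the Hessian condition, apply Lemma 3 to layers whose components are sums of squares over a partition of the variables.

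*Remark 4.* For random layers the singular value bound costs nothing. Let the coefficients be independent and uniform on $\{-N,\ldots,N\}$, and let $n_{l-1}/n_l$ exceed a large absolute constant. Consider the block of $Z_l(c)$ formed by the first $10n_l+1$ rows and the remaining columns. Its transpose maps $v$ to $X(c\otimes v)$, where $X$ has independent entries. The unit vectors $c\otimes v$ form a set of Gaussian width $O(\sqrt{n_l})$. The matrix deviation inequality [18] gives $\|X(c\otimes v)\|\ge1$ for all of them with probability $1-e^{-\Omega(n_{l-1})}$.

### B. System Identification

Now let all dimensions equal $n$. Then (9) is the map from $x(0)$ to $x(L)$ for the time-varying system
$$x(t)=P_t(x(t-1)),\qquad t=1,\ldots,L.\tag{12}$$
The initial state may be chosen, and only the final state is measured. Let $J_t$ be the Jacobian matrix of $P_t$.

**Assumption 4:** For every $t$, the polynomial $(\det J_t)\circ P_{t-1}\circ\cdots\circ P_1$ has degree $n2^{t-1}$ and is irreducible over $\mathbb Q$.

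**Theorem 5.** *Under Assumption 4, the system (12) can be identified in time $(n2^LB\log(4/\delta))^{O(1)}$ with probability at least $1-\delta$. For $n\ge3$ the assumption holds for all coefficients outside a proper algebraic set.*

*Proof.* Fix $l<L$. The Jacobian of $f_l$ is $KJ_l$, where $K$ is the Jacobian of $f_{l+1}$ evaluated at $P_l$. Its determinant is
$$\prod_{t\ge l}(\det J_t)\circ P_{t-1}\circ\cdots\circ P_l .$$
The factors are irreducible and have degrees $n2^{t-l}$, since a factorization or a loss of degree would persist after composition with the earlier layers. Thus $\det J_l$ is the only irreducible factor of degree $n$, and it is accessible by Lemma 1.

Consider the quadratic polynomials $p$ for which $\det J_l$ divides every entry of $\nabla p^T\operatorname{adj}(KJ_l)$. This is a linear condition on $p$, and it can be imposed by univariate division on $(n+1)^2$ random lines. Since $\operatorname{adj}(KJ_l)=\operatorname{adj}(J_l)\operatorname{adj}(K)$, every element of $\mathcal P_l$ satisfies it.

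Conversely, multiply on the right by $K$. Because $\det K$ is coprime to $\det J_l$, the latter divides $\nabla p^T\operatorname{adj}(J_l)$. This vector has degree at most $n$, so it equals $(\det J_l)c^T$ for a constant vector $c$. Hence $\nabla p^T=c^TJ_l$ and $p\in\mathcal P_l$.

For the last statement, a polynomial is irreducible if its leading form is. The forms of a given degree that are zero or reducible over $\mathbb C$ make up an algebraic set. It therefore suffices to give one homogeneous complex example for each $t$.

Let the earlier layers square each coordinate, and let $\Phi$ be their composition. For $x\ne0$ the linear map $P_t\mapsto J_t(\Phi(x))$ is onto the $n\times n$ matrices. By parametric transversality, for almost every $P_t$ the map $x\mapsto J_t(\Phi(x))$ is transverse on $\mathbb C^n\setminus\{0\}$ to each set of matrices of fixed rank. The form $\psi=\det J_t\circ\Phi$ and its gradient then vanish together only at the origin or where the corank is at least two. This set has codimension at least $\min(n,4)\ge3$. A factorization of $\psi$ would give such common zeros in codimension at most two. $\square$

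## V. Examples

**Example 1.** Let $h=W_1x$ with $W_1\in\mathbb Q^{5\times n}$ of rank five, let $(t_1,\ldots,t_5)=(0,1,2,3,4)$, and consider the QNN
$$f=\Big(\sum_jh_j^2\Big)^2+\Big(\sum_jt_jh_j^2\Big)^2 .$$
At $e_i$ one has $g_j=2(1+t_it_j)>0$. With $s_j=(t_j-t_i)/(1+t_it_j)$,
$$\omega_j-\omega_{j'}=\frac{(s_j-s_{j'})\big(2s_j+2s_{j'}+\sum_as_a\big)}{2(1+t_i^2)} .$$
The second factor of the numerator is positive for $t_i=0$ and negative for $t_i=2,3,4$. For $t_i=1$ one has $s=(-1,0,\tfrac13,\tfrac12,\tfrac35)$, and no two entries add up to $-\tfrac{13}{60}$. Assumption 2 therefore holds. By (6) and (7), no $h_j$ divides the Hessian determinant. All five divide $\Delta$, and Algorithm 1 recovers the rows of $W_1$ up to order and scale.

**Example 2.** Quadratic networks need some condition beyond Assumption 1 for their weights to be unique. Suppose that two columns of $W_2$ are proportional. The corresponding neurons then enter the network only through one quadratic polynomial in two variables, which can be diagonalized in infinitely many ways. In this case the two numbers (3) coincide wherever they are defined, so Assumption 2 excludes the network.

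## VI. Conclusions

This paper gave exact identification algorithms for three classes of deep networks. The main points are the following.

- Fully connected networks with weight matrices of full row rank can be identified in time polynomial in their size and degree. No further assumption is needed for activations of degree at least five. For lower degrees, including the quadratic case, explicit generic inequalities suffice.
- Layers that are arbitrary quadratic maps can be identified from one output when the dimensions decrease geometrically, and from the final state when the dimension is constant.
- The results concern rational networks evaluated exactly at chosen inputs. They give no guarantee for passive or noisy data.
- Fully connected single-output networks with increasing widths remain open. With one hidden layer and cubic activations, that problem already contains the decomposition of overcomplete symmetric tensors of order three.
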